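\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Heterogeneous Users under User-level Local Differential Privacy:\\
the Linear Gain Survives, the Exponential Gain Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under user-level local differential privacy (LDP), each of $n$ users privatizes $m$ samples at once. When all users sample from one distribution, the extra samples bring two gains. In many estimation problems they save a factor $m$ in users. In selecting the best of $d$ features they reduce the number of users from about $d$ to $\mathrm{polylog}(d)$. We ask what remains when the users' distributions are only within total variation distance $\gamma$ of a common one.

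The exponential gain is lost. Every protocol for selection, even a fully interactive one, has error $\Omega(\min\{1,\gamma\log d/(\log m\log n)\})$, which is tight up to the factor $\log m$. With one percent heterogeneity and polylogarithmic $m$, beating random guessing takes $d^{\Omega(1/\log\log d)}$ users, although each user can find a good feature alone. The hard instances come from percolation on a regular tree.

The linear gain survives. Every sequentially interactive protocol for $N$ single-sample users can be simulated by roughly $N/m+H/\eps^2$ heterogeneous users, where $H$ is the metric entropy of the model. The simulated inputs drift by $\tilde O(\gamma+m^{-1/2})$. As an application we determine, up to logarithmic factors, the risk of estimating a discrete distribution from heterogeneous users for $\eps\le1$, a question left open by Acharya, Liu and Sun.
\end{abstract}

\section{Introduction}

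A device in a federated system holds many records of one person, and a meaningful privacy guarantee has to cover all of them. User-level local differential privacy gives such a guarantee without a trusted server. Acharya, Liu and Sun~\cite{ALS} showed that the additional records are valuable despite the stronger requirement. For learning a discrete distribution at high privacy, $n$ users with $m$ samples each do as well as $mn$ users with one sample. The same \emph{linear gain} has been found for means, densities, convex optimization and uniformity testing~\cite{KBY,Zhao,CGS}. For sparse estimation and for learning finite classes there is even an \emph{exponential gain}: a polynomial dependence on the dimension becomes a polylogarithmic one~\cite{GKM,KBY}.

These results assume that all users sample from the same distribution. In~\cite{ALS} the assumption is relaxed to distributions within distance $\gamma=1/\mathrm{poly}(m,n)$, and larger $\gamma$ is left open. In practice $\gamma$ does not shrink as users collect data. Once $\gamma\gg m^{-1/2}$, two users can disagree about a statistic by much more than their sampling error, and the concentration on which the known protocols rely is gone.

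\begin{center}
\emph{Which benefits of having many samples per user remain\\ when the users are only similar to each other?}
\end{center}

We show that the two gains behave differently. The linear gain is preserved by a general simulation, at the price of a logarithmic factor in $\gamma$. The exponential gain is destroyed by any constant amount of heterogeneity. This second effect is specific to local privacy: a trusted curator pays only an additive $O(\gamma)$ for the same task.

\paragraph{Organization.} Section~\ref{sec:setup} fixes the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:sim} gives the simulation, Section~\ref{sec:app} the protocols for distribution estimation and selection, and Section~\ref{sec:lb} the lower bound. The lemmas are proved in the appendices.

\subsection{Problem setup and preliminaries}\label{sec:setup}

Let $\cX$ be a finite alphabet, and let $B(p,\rho)$ be the set of distributions on $\cX$ within total variation (TV) distance $\rho$ of $p$. User $i\in[n]$ holds $m$ independent samples from $p_i$, with empirical distribution $\hat p_i$. The users are \emph{$\gamma$-heterogeneous with center $p$} if $p_1,\dots,p_n\in B(p,\gamma)$. The $p_i$ are otherwise arbitrary and are fixed before the protocol starts. The server knows $\gamma\in[0,1]$.

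\begin{definition}
A channel $W$ is $\eps$-LDP if $W(S\mid x)\le e^{\eps}W(S\mid x')$ for all inputs $x,x'$ and events $S$. In a \emph{sequential} protocol every user speaks once, by applying an $\eps$-LDP channel to all of its data. The channel may depend on earlier messages and on public coins. In a \emph{fully interactive} protocol users may speak repeatedly, and the whole transcript must satisfy the same inequality when one user's data is replaced.
\end{definition}

Our protocols are sequential and are private for all inputs. Our lower bound allows full interaction. A protocol with $m=1$ is called \emph{item-level}. We take its message alphabets to be finite, and regard the public coins drawn for a message as part of that message.

\begin{definition}
A \emph{$\rho$-run at $p$} of a sequential item-level protocol is specified by a distribution $q_h\in B(p,\rho)$ for every history $h$ of messages. The user who speaks after $h$ holds a fresh sample from $q_h$.
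\end{definition}

In the \emph{selection} problem $\cX=\{\pm1\}^d$ with $d\ge2$, and $\mu_j(p)$ is the mean of coordinate $j$. The server outputs $\hat\jmath\in[d]$. The minimax risk is
\[
\cS=\inf_{\text{protocols}}\ \sup_{p,\ p_1,\dots,p_n\in B(p,\gamma)}\ \E\Big[\max_j\mu_j(p)-\mu_{\hat\jmath}(p)\Big].
\]
We write $\cS_\infty$ for the risk when the constraint on the users is instead $\|\mu(p_i)-\mu(p)\|_\infty\le\gamma$.

The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line. We write $qf$ for $\E_qf$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2mn/\eps)$.

\section{Prior work and our results}\label{sec:results}

For identical users, $\eps<1$ and $n\eps^2\ge Ck\log m$, the TV risk of estimating a distribution on $k$ symbols is of order $k/\sqrt{mn\eps^2}$~\cite{ALS}. Kent, Berrett and Yu~\cite{KBY} show that, however large $m$ is, $n\eps^2$ must be at least of the order of the metric entropy of the model. They also treat mean estimation when users come from the components of a mixture. Item-level selection needs $\Omega(d/\eps^2)$ users~\cite{DJW,Ullman}. With polylogarithmically many samples each, polylogarithmically many identical users suffice~\cite{GKM}.

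In the central model there are generic reductions from item-level to user-level privacy for identical users~\cite{GKKMMZ}. Heterogeneity has been studied there for means~\cite{CFMT}, and for discrete distributions it adds $O(\gamma)$ to the error~\cite{KMMMU}.

\paragraph{Our results.} Table~\ref{tab} lists the risks. The first theorem is the simulation.

\begin{theorem}\label{thm:sim}
Let $\eps,\eps_0,\delta\in(0,1]$. Let $\Pi$ be a sequential item-level $\eps_0$-LDP protocol with $N$ users, let $\cP$ be a finite set of distributions, and let $\Lambda\ge C\log(2Nm/(\eps\delta))$. There is a sequential user-level $\eps$-LDP protocol with at most
\[
\frac{\Lambda^{C}e^{C\sqrt{\eps_0\Lambda}}}{\eps^2}\left(\frac{N\eps_0^2}{m}+\log(2|\cP|)\right)
\]
users and the following property. If the users are $\gamma$-heterogeneous with center $p\in\cP$, then its output is within TV distance $\delta$ of the transcript of some $\gamma'$-run of $\Pi$ at $p$, where
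\[
\gamma'=(4+\log_2m)\,\gamma+2\sqrt{\Lambda/m}.
\]
\end{theorem}

So any guarantee that $\Pi$ has for all $\gamma'$-runs, for any loss, transfers to heterogeneous users. Protocols that average unbiased estimates have such guarantees, because their noise remains a martingale under drift. An infinite model is handled by taking $\cP$ to be a $\gamma$-net and doubling $\gamma$. The overhead in the number of users is always subpolynomial, and it is polylogarithmic for $\eps_0\le1/\Lambda$. Standard protocols have accuracy determined by $N\eps_0^2$, so they lose nothing by taking $\eps_0$ this small.

\begin{corollary}\label{cor:dist}
Let $k\ge2$, $\eps\le1$ and $n\eps^2\ge Ck\log^C(2mn/\eps)$. The minimax TV risk of estimating the center of $\gamma$-heterogeneous users on $k$ symbols is
\[
\tilde\Theta\left(\min\Big\{1,\ \gamma+\frac{k}{\sqrt{mn\eps^2}}\Big\}\right).
\]
\end{corollary}

One might now expect heterogeneity always to cost about $\gamma$ in the error. It does not. Put $\bar n=2+ne^{\eps}(e^\eps-1)^2$, which is of order $2+n\eps^2$ for $\eps\le1$.

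\begin{theorem}\label{thm:sel}
For all $d,m,n,\gamma$ and $\eps>0$, even with full interaction,
\[
\cS\ge c\min\left\{1,\ \gamma\Big(1+\frac{\log d}{\log\bar n\,\log(em)}\Big)\right\},\qquad
\cS_\infty\ge c\min\left\{1,\ \gamma\Big(1+\frac{\log d}{\log\bar n}\Big)\right\}.
\]
If $\eps\le1$, $m\ge\gamma^{-2}\log(2d)$ and $n\eps^2\ge C\gamma^{-4}\log^2(2d)$, then a sequential protocol shows that $\cS$ and $\cS_\infty$ are at most $C\min\{1,\gamma(1+\log d/\log\bar n)\}$.
\end{theorem}

The lower bound extends to improper and weak learning.

\begin{corollary}\label{cor:pac}
Let $\gamma$-heterogeneous users hold labeled examples in $\{\pm1\}^d\times\{\pm1\}$. Suppose that under the center the label always equals one fixed, unknown feature. If $\log\bar n\,\log(em)\le c\gamma\log d$, then every $\eps$-LDP protocol that outputs a predictor, of any form, has worst-case expected error at least $0.49$ under the center.
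\end{corollary}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|}
\hline
&Distribution estimation&Selection, TV heterogeneity&Selection, $\ell_\infty$ heterogeneity\\\hline
Upper bound&$\tilde O\big(\gamma+\frac{k}{\sqrt{mn\eps^2}}\big)$&$\gamma+\frac{\gamma\log d}{\log\bar n}$&$\gamma+\frac{\gamma\log d}{\log\bar n}$\\\hline
Lower bound&$\gamma+\frac{k}{\sqrt{mn\eps^2}}$&$\gamma+\frac{\gamma\log d}{\log\bar n\log(em)}$&$\gamma+\frac{\gamma\log d}{\log\bar n}$\\\hline
\end{tabular}
\caption{Risks with heterogeneous users, up to constants and truncation at $1$. The conditions are in Corollary~\ref{cor:dist} and Theorem~\ref{thm:sel}.}\label{tab}
\end{table}

\paragraph{Dependence on $\gamma$.} Take $\eps=1$ and a small constant target error for selection. If $\gamma\le c/\log d$, polylogarithmic $m$ and $n$ suffice. If $\gamma$ is much larger than $(\log\log d)^2/\log d$, they do not. For constant $\gamma$ and polylogarithmic $m$, one needs $n\ge d^{\Omega(1/\log\log d)}$.

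\paragraph{Dependence on $m$.} In Corollary~\ref{cor:dist}, the number of users needed for error $\tilde O(\gamma)$ falls like $1/m$ until $m\approx k/\gamma^2$. This is a factor $k$ beyond the point $m=1/\gamma^2$ where heterogeneity starts to dominate the sampling noise of a single statistic. For selection with constant $\gamma$, no choice of $m$ restores a polylogarithmic total sample size, since Theorem~\ref{thm:sel} forces $m\bar n\ge\exp(\Omega(\sqrt{\log d}))$.

\paragraph{What remains open.} We do not close the factor $\log(em)$ between the bounds on $\cS$. We do not know whether the factor $\log m$ in $\gamma'$ is necessary. Theorem~\ref{thm:sim} is aimed at $\gamma\gtrsim m^{-1/2}$ and does not by itself give accuracy below $m^{-1/2}$. It makes no claim of computational efficiency.

\subsection{Connection to central and shuffled DP}

A curator can apply the exponential mechanism to one sample from each user. This solves selection with error $O(\gamma+\sqrt{\log d/n}+\log d/(n\eps))$. For identical users with enough samples, the local and central models both need only polylogarithmically many users. Theorem~\ref{thm:sel} shows that heterogeneity separates them again.

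In~\cite{ALS}, central rates are recovered by shuffling pure LDP messages with $\eps\le\log n$. In that range $\log\bar n=O(\log(2n))$, and shuffling is post-processing. So our lower bound also applies to such protocols.

\subsection{Our approach}

The server in our simulation guesses the law of each item-level message and draws the messages itself. Users only correct the guess, and the cost of a correction is its squared norm. With heterogeneous users the difference between a user's law and the guess can remain large forever, and need not tell the server anything about $p$. We therefore let a user correct towards the nearest law that a TV ball around its data can produce.

\begin{observation}\label{obs:proj}
If $r$ is the point of least norm in a closed convex set, then $\ip{r}{r'}\ge|r|^2$ for every point $r'$ of the set.
\end{observation}

The balls around $p$ with radii $0,2\gamma,4\gamma,\dots$ interlace with the balls around $p_i$ with radii $\gamma,3\gamma,\dots$. If consecutive balls are at comparable distances from the guess, Observation~\ref{obs:proj} shows that the correction carries information about $p$ in proportion to its cost. The distance can halve only about $\frac12\log_2m$ times before it reaches the sampling noise. A geometrically weighted average over the radii therefore always works.

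For the lower bound we want every user to know a good feature while no function of a user's data is correlated across users. Expansion can prevent such correlation, but expanders do not embed in $L_1$, so one cannot simply place nearby distributions on the vertices of an expander. We use a regular tree, which expands and does embed.

\begin{observation}\label{obs:perc}
Delete each edge of a tree independently with probability $\theta$. Two adjacent vertices then have the same connected component with probability $1-\theta$.
\end{observation}

Each sample encodes such a component, hidden among random features. The center sits at the root and each user sits at a random neighbor. Since there are only $d$ features, the tree must be truncated, and its boundary reveals the root. We show that a boundary at depth $\log(em)/\theta$ is invisible to a user with $m$ samples.

\paragraph{Connection to earlier techniques.} Rejection sampling of private messages goes back to~\cite{KLNRS,BS,JMNR}. Sampling a protocol in blocks of bounded divergence is the method of interactive compression~\cite{BBCR}. Noisy dyadic counts are from~\cite{DNPR,CSS}, and adaptively changing inputs under LDP are studied in~\cite{CR}. Our bound on the bias from reusing a sample is of the type in~\cite{RZ}. Trading a non-Euclidean geometry for a Euclidean one at a logarithmic cost is reminiscent of the average John theorem~\cite{Naor}. Lemma~\ref{lem:tree} is a form of the known spectral bound for factors of i.i.d.\ on trees~\cite{Kesten,BSV}, and Lemma~\ref{lem:ldp} is a standard contraction argument~\cite{DJW,Ullman,JMNR}. The main new ingredients are Lemma~\ref{lem:align}, the percolation instance and Lemma~\ref{lem:boundary}.

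\section{Algorithm for general problems}\label{sec:sim}

\subsection{A single message}

Fix a history $h$ of $\Pi$ and let $W_h$ be the next channel. Fix a symbol $x_0$ and put $\nu_h=W_h(\cdot\mid x_0)$. Norms $|\cdot|$ and inner products are those of $L_2(\nu_h)$. Let $\Phi_h(q)$ be the density, with respect to $\nu_h$, of the message when the sample has law $q$. The map $\Phi_h$ is affine, and privacy gives the pointwise bounds
\begin{equation}\label{eq:ratio}
e^{-\eps_0}\le\Phi_h(q),\ \frac{\Phi_h(q)}{\Phi_h(q')}\le e^{\eps_0},\qquad
-\lambda\le\Phi_h(q)-\Phi_h(q')\le\lambda:=3\eps_0 .
\end{equation}
Put $\xi=10\lambda\sqrt{\Lambda/m}$. We say that user $i$ is \emph{typical at $h$} if, for all $\rho\ge0$, the sets $\Phi_h(B(\hat p_i,\rho))$ and $\Phi_h(B(p_i,\rho))$ are within Hausdorff distance $\xi$.

\begin{lemma}\label{lem:typical}
For fixed $h$, user $i$ is typical at $h$ with probability at least $1-e^{-\Lambda}$.
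\end{lemma}

The server holds a guess $c_h$ in the range of $\Phi_h$, specified below. Let $r_j(q)$ be the point of least norm in $\Phi_h(B(q,j\gamma))-c_h$. Let $J=\lceil\frac12\log_2m\rceil$ and $w_a=2^a/(2^{J+1}-1)$ for $0\le a\le J$. These weights sum to one. Define
\begin{align*}
v_h(q)&=\sum_aw_a\,r_{2a}(q),&\omega_h&=\xi+\sum_aw_a|r_{2a}(p)|,\\
u_h(q)&=\sum_aw_a\,r_{2a+1}(q),&\hat\omega_h(q)&=3\xi+\sum_aw_a|r_{2a+1}(q)|.
\end{align*}
User $i$ can compute its correction $u_h(\hat p_i)$ and its cost estimate $\hat\omega_h(\hat p_i)$. The true cost $\omega_h$ appears only in the analysis. By convexity,
\begin{equation}\label{eq:valid}
c_h+u_h(q)\in\Phi_h\big(B(q,(2J+1)\gamma)\big).
\end{equation}

\begin{lemma}\label{lem:align}
Let $q=p_i$, or let $q=\hat p_i$ with user $i$ typical at $h$. Then
\[
|v_h(p)|,\ |u_h(q)|\le\omega_h,\qquad
\tfrac12\omega_h\le\hat\omega_h(q)\le4\omega_h,\qquad
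\ip{v_h(p)}{u_h(q)}\ge\frac{\omega_h^2}{8(J+1)}-\xi^2 .
\]
\end{lemma}

The guess is computed from a probability vector $\pi_h$ on $\cP$, which is uniform for the empty history. Let $c_h$ be a fixed minimizer, over $g\in L_2(\nu_h)$, of
\[
\sum_{q\in\cP}\pi_h(q)\sum_aw_a\dist\big(g,\Phi_h(B(q,2a\gamma))\big)^2 .
\]
This function is convex, coercive and differentiable, so $\sum_q\pi_h(q)v_h(q)=0$. In particular $c_h$ is an average of its projections, and hence lies in the range of $\Phi_h$. After a message $y$ the weights become
\[
\pi_{hy}(q)=\pi_h(q)\Big(1+\eta\big[v_h(q)(y)-\ip{v_h(q)}{c_h}\big]\Big),\qquad\eta=\frac1{352(J+1)} .
\]
The square bracket is at most $6$ in absolute value and has $\pi_h$-average zero. So $\pi_{hy}$ is again a positive probability vector. Both $\pi_h$ and $c_h$ are public deterministic functions of $h$.

\subsection{The full protocol}

Set
\[
s=2+\min\{\Lambda,\sqrt{\Lambda/\eps_0}\},\quad\beta=s^{-2}e^{-s\eps_0},\quad z=e^{1+\Lambda/s},\quad
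n_1=\lceil C\Lambda^4/\eps^2\rceil,\quad n_2=\lceil Cz^4\Lambda/\eps^2\rceil .
\]
The server builds a transcript $y_1,\dots,y_N$ by repeated \emph{trials}. We write $h_t=(y_1,\dots,y_{t-1})$. A trial starts from an accepted prefix of length $t_0<N$ and uses $n_1+n_2$ fresh users.

\paragraph{Proposal stage.} For $t=t_0+1,\dots,N$, the server draws $y_t$ with density $c_{h_t}$. It publishes the result.

\paragraph{Cutting stage.}
\begin{enumerate}
\item \emph{Privatization scheme.} Each of $n_1$ users finds the first time $\tau_i$ with $\sum_{t_0<t\le\tau_i}\hat\omega_{h_t}(\hat p_i)^2\ge\beta$, and sets $\tau_i=N$ if there is none. For every dyadic interval $I$ it sends $\one\{\tau_i\in I\}$ plus independent Laplace noise of scale $2(1+\lceil\log_2N\rceil)/\eps$.
\item \emph{Estimation scheme.} Summing over the dyadic decomposition of $[1,t]$, the server obtains $\frac1{n_1}\#\{i:\tau_i\le t\}+\zeta_t$, where $\zeta_t$ depends only on the added noise. It lets $\tau$ be the first $t>t_0$ at which this is at least $1/2$, or $N$ if there is none.
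\end{enumerate}

\paragraph{Acceptance stage.}
\begin{enumerate}
\item \emph{Privatization scheme.} Each of $n_2$ users computes
\[
L_i=\prod_{t_0<t\le\tau}\Big(1+\frac{u_{h_t}(\hat p_i)(y_t)}{c_{h_t}(y_t)}\Big)
\]
and sends $\min\{L_i,z\}$ plus Laplace noise of scale $z/\eps$.
\item \emph{Estimation scheme.} The server averages these messages, divides by $2z$ and clips to $[0,1]$. With the resulting probability it appends $y_{t_0+1},\dots,y_\tau$ to the accepted prefix. The rest of the proposal is discarded.
\end{enumerate}

The server runs at most $T=\lceil8z(S+\Lambda)\rceil$ trials, where
\[
S=\min\Big\{N,\ 1+\frac{\log|\cP|+\Lambda+N\xi^2}{\eta^2\beta}\Big\}.
\]
If the transcript is then incomplete, it is completed arbitrarily. Every user applies the Laplace mechanism once, so the protocol is $\eps$-LDP.

\subsection{Guarantee}

We compare each trial with an ideal one, which may depend on $p$ and the $p_i$. Let $u^*_{i,h}$ be $u_h(\hat p_i)$ if user $i$ is typical at $h$, and $u_h(p_i)$ otherwise. Lemma~\ref{lem:align} always applies to $u^*_{i,h}$. Let $\tau^-$ and $\tau^+$ be the first times at which the running sum of $\omega_{h_t}^2$ over $t>t_0$ reaches $\beta/16$ and $4\beta$ respectively, both capped at $N$. Let $\tau^*$ be $\tau$ clamped to $[\tau^-,\tau^+]$. Given the samples and noise of the cutting users, $\tau$ and $\tau^*$ are stopping times of the sequence $(y_t)$.

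An \emph{ideal trial} does nothing with probability $1-1/(2z)$. Otherwise it \emph{succeeds}: it picks one of the $n_2$ accepting users $i$ uniformly, and appends messages with densities $c_{h_t}+u^*_{i,h_t}$ until time $\tau^*$. The \emph{ideal process} repeats ideal trials until the transcript is complete. After trial $T$ it uses additional users with distribution $p$.

\begin{lemma}\label{lem:trial}
From any accepted prefix, the segments appended by a real and an ideal trial (possibly empty) have laws within TV distance $C\sqrt{(n_1+n_2)Ne^{-\Lambda}}$.
\end{lemma}

\begin{lemma}\label{lem:short}
With probability at least $1-2e^{-\Lambda}$, the ideal process ends within $T$ trials.
\end{lemma}

\begin{lemma}\label{lem:run}
The transcript of the ideal process is within TV distance $CN^2e^{-\Lambda}$ of a $\gamma'$-run at $p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We have $z\le e^{2+\sqrt{\eps_0\Lambda}}$, $1/\beta\le C\Lambda^2e^{\sqrt{\eps_0\Lambda}}$, $1/\eta\le C\Lambda$ and $\xi^2=900\eps_0^2\Lambda/m$. So the number of users, $T(n_1+n_2)$, obeys the stated bound. Couple the real and ideal processes trial by trial. By the three lemmas the total error is at most
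\[
CT\sqrt{(n_1+n_2)Ne^{-\Lambda}}+CN^2e^{-\Lambda}.
\]
Since $S\le N$, this is at most $N^2\eps^{-1}\Lambda^Ce^{C\sqrt\Lambda-\Lambda/2}$. It is below $\delta$ when the constant in the lower bound on $\Lambda$ is large enough.
\end{proof}

\section{Algorithms for distribution estimation and selection}\label{sec:app}

\subsection{Distribution estimation}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Let $\cP$ be an $m^{-1/2}$-net of the simplex, so that $\log|\cP|\le Ck\log(em)$. The users are $(\gamma+m^{-1/2})$-heterogeneous with a center in $\cP$. Take $\delta=1/(mn)$, $\Lambda=C\log(2mn/\eps)$ and $\eps_0=1/\Lambda$. Let $\Pi$ apply randomized response with parameter $\eps_0/2$ to each bit of the one-hot encoding of a sample, and average the debiased bits.

In a $\gamma'$-run, each coordinate of this average differs from that of $\frac1N\sum_tq_{h_t}$ by a martingale with increments at most $C/(N\eps_0)$. By Azuma's inequality, the TV error is at most $\gamma'+Ck\sqrt{\Lambda/(N\eps_0^2)}$ with probability $1-\delta$. Theorem~\ref{thm:sim} lets half of the users simulate $\Pi$ with $N\eps_0^2$ of order $mn\eps^2/\Lambda^C$. With probability $1-2\delta$, the resulting estimate $\tilde p$ satisfies
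\[
\|\tilde p-p\|_1=\tilde O\big(\gamma+m^{-1/2}+k/\sqrt{mn\eps^2}\big).
\]
If $n\eps^2\le k^2$, this is the claimed rate.

Otherwise, $\|\hat p_i-p_i\|_2=\tilde O(m^{-1/2})$ for all $i$ with probability $1-\delta$, by bounded differences. So with probability $1-3\delta$, every vector $\hat p_i-\tilde p$ lies in the Euclidean ball of a known radius $\rho=\tilde O(\gamma+m^{-1/2})$. Each remaining user projects its vector onto this ball and applies the unbiased $\eps$-LDP randomizer of~\cite{DJW}, whose output has squared norm at most $Ck\rho^2/\eps^2$. Adding the average to $\tilde p$ gives expected $\ell_1$ error $O(\gamma+\sqrt{k/(mn)}+k\rho/\sqrt{n\eps^2})$ on that event, as claimed. In both cases we project onto the simplex in $\ell_1$. This at most doubles the error and bounds the contribution of the failure events by $3\delta$.

The lower bound $c\min\{1,k/\sqrt{mn\eps^2}\}$ holds already for identical users~\cite{ALS}. For the term $\gamma$, give every user the midpoint of two centers at distance $\min\{2\gamma,1\}$.
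\end{proof}

\subsection{Selection}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sel}]
Let $b=\lceil(n\eps^2)^{1/4}\rceil$ and $K=\lceil\log d/\log b\rceil$. Starting from $[d]$, the server repeats the following $K$ times. It splits the current set into at most $b$ nearly equal blocks. For each block, $n'=\lfloor n/(bK)\rfloor$ fresh users report their largest empirical mean in the block, plus Laplace noise of scale $2/\eps$. The server keeps the block with the largest average report.

Under either form of heterogeneity, the expected report is within $2\gamma+\sqrt{2\log(2d)/m}\le4\gamma$ of the largest $\mu_j(p)$ in the block. Each average has variance at most $9/(n'\eps^2)$. So the expected largest deviation among the blocks is at most
\[
3\sqrt{b/(n'\eps^2)}\le C\sqrt K(n\eps^2)^{-1/4}\le C\gamma .
\]
Each step therefore lowers the best remaining mean by at most $C\gamma$ in expectation. The risk is at most $\min\{2,C\gamma K\}$.
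\end{proof}

\section{Lower bound}\label{sec:lb}

First, $\cS\ge\gamma$ and $\cS_\infty\ge\gamma/2$. Give every user the uniform distribution. For $j\in\{1,2\}$, form a center by mixing in, with weight $\gamma$ (respectively $\gamma/2$), the vector whose only $+1$ is at $j$. The transcript does not depend on $j$, and any output other than $j$ loses twice the weight.

Let $D=\lceil10^8\bar n\rceil$ and $R=\log d/(\log D\,\log(em))$. If $R<16$, the bound just proved gives the claim for $\cS$. So assume $R\ge16$ and $\gamma>0$, and set
\[
\alpha=\min\{1,\gamma R/16\},\qquad\theta=\gamma/\alpha\in[16/R,1],\qquad r=\lceil\log(em)/\theta\rceil .
\]

\paragraph{The hard instances.} Consider the infinite $D$-regular tree with root $o$. Let $V$ be the ball of radius $r+1$ around $o$. Since $r+2\le4\log(em)/\theta\le\log d/(4\log D)$,
\begin{equation}\label{eq:size}
D\le|V|\le D^{r+2}\le d^{1/4},\qquad m(1-\theta)^r\le1 .
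\end{equation}
\emph{Link} each pair $(u,j)\in V\times[d]$ independently with probability $1/d$, and let $\ell$ denote the set of links. For a vertex $v$, a sample $x\sim P_v$ is generated in two steps.
\begin{enumerate}
\item With probability $1-\alpha$ the \emph{cluster} is empty. Otherwise, delete each edge independently with probability $\theta$, and let the cluster be the component of $v$.
\item Set $x_j=1$ if $j$ is linked to a vertex of the cluster. All other coordinates are independent uniform signs.
\end{enumerate}
The center is $P_o$. Each user independently receives $P_v$ for a uniform neighbor $v$ of $o$. By Observation~\ref{obs:perc}, $\tv(P_o,P_v)\le\alpha\theta=\gamma$. Under $P_o$, a feature linked to $o$ has mean $\alpha$, and a feature with no link has mean $0$.

Given $\ell$, the users' data sets are i.i.d.\ with law $Q_\ell=\frac1D\sum_{v\sim o}P_v^{\otimes m}$. Fix a function $\phi$ of $m$ samples with $|\phi|\le1$. For $v\sim o$, let $G_v(\ell)=P_v^{\otimes m}\phi$. Let $V_v\subset V$ be the ball of radius $r$ around $v$. Define $F_v(\ell)$ like $G_v(\ell)$, but ignoring all links outside $V_v$. The next two lemmas say that a user cannot see the boundary, and that without it the neighbors of $o$ are nearly uncorrelated.

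\begin{lemma}\label{lem:boundary}
For every $v\sim o$, $\ \E_\ell(G_v-F_v)^2\le28/D$.
\end{lemma}

\begin{lemma}\label{lem:tree}
Let the vertices carry i.i.d.\ labels. For each $v\sim o$, let $F_v$ be a function of the labels in $V_v$ that is bounded by $1$ and invariant under the tree automorphisms fixing $v$. Then $\Var\big(\frac1D\sum_{v\sim o}F_v\big)\le8/D$.
\end{lemma}

Take the label of a vertex to be its set of linked features. Percolation is invariant under automorphisms, so our $F_v$ satisfy the hypothesis. The two lemmas give
\begin{equation}\label{eq:var}
\Var_\ell(Q_\ell\phi)\le2\cdot\frac{28}D+2\cdot\frac8D=\frac{72}D\qquad\text{whenever }|\phi|\le1 .
\end{equation}

\begin{lemma}\label{lem:ldp}
Fix a fully interactive $\eps$-LDP protocol. Let $\Pi_\ell$ and $\Pi_0$ be the laws of its transcript when the users' data sets are i.i.d.\ from $Q_\ell$ and from $\bar Q=\E_\ell Q_\ell$ respectively. If \eqref{eq:var} holds, then $\E_\ell\,\tv(\Pi_\ell,\Pi_0)\le10^{-3}$.
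\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sel}]
The root has a link with probability at least $1-1/e$. Under $\Pi_0$ the output $\hat\jmath$ is independent of $\ell$, so it has a link with probability at most $|V|/d\le d^{-3/4}$. By Lemma~\ref{lem:ldp}, in the real experiment the root has a link and $\hat\jmath$ has none with probability at least $1-1/e-d^{-3/4}-10^{-3}\ge1/2$. Hence $\cS\ge\alpha/2$. Since $\log D\le C\log\bar n$, this is the claim.

For $\cS_\infty$, choose $R,\alpha,\theta,r$ as if $m$ were $1$, so that $r=\lceil\alpha/\gamma\rceil$. Let $P_v$ be the product distribution in which feature $j$ has mean $\max_u(\alpha-\gamma\dist(u,v))_+$. Here $u$ ranges over the vertices linked to $j$, and the mean is $0$ if there are none. The means at adjacent vertices differ by at most $\gamma$. Moreover $P_v$ depends only on the links in $V_v$, so $G_v=F_v$ for any number of samples. Lemma~\ref{lem:tree} gives \eqref{eq:var}, and the rest of the argument is unchanged.
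\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
For small $c$ the hypothesis gives $R\ge16$ and $\alpha=1$. Turn each sample $x$ into the example $(bx,b)$, with $b$ a fresh uniform sign. On the event $E$ that the root has a link, some feature equals the label under the center. A predictor $g$ has error $(1-P_of)/2$, where $f(x)=(g(x)-g(-x))/2$. This $f$ is bounded by $1$ and has mean zero under the uniform distribution.

Fix $g$ and average over the links. Given the cluster, the coordinates of $x$ are then i.i.d.\ with mean in $[0,|V|/d]$. Their $\chi^2$-divergence from uniform is at most $(1+|V|^2/d^2)^d-1\le2d^{-1/2}$. Hence $|\E_\ell P_of|\le2d^{-1/4}$. The same computation holds conditionally on $E^c$, so $|\E_\ell[\one_EP_of]|\le4d^{-1/4}$.

By Lemma~\ref{lem:ldp}, the protocol's predictor satisfies $\E[\one_EP_of]\le4d^{-1/4}+0.002$. Since $\Pr[E]\ge1-1/e$ and $d^{1/4}\ge D$, its expected error given $E$ is at least $0.49$.
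\end{proof}

\appendix

\section{Missing proofs for the simulation}

\subsection{Proof of Lemma~\ref{lem:typical}}

For $|a|\le1$, let $f_a(x)=\ip{a}{\Phi_h(\delta_x)-1}\in[-\lambda,\lambda]$, where $\delta_x$ is the point mass at $x$. For any function $f$,
\[
\max_{q'\in B(q,\rho)}q'f=\min_{\min f\le b\le\max f}\big\{b+q(f-b)_++\rho(\max f-b)\big\}.
\]
The inequality $\le$ holds because $f\le b+(f-b)_+$ and $0\le(f-b)_+\le\max f-b$. For $\rho<1$, equality is attained by moving the lowest $\rho$ mass of $q$ to a maximizer of $f$, with $b$ a $\rho$-quantile. For $\rho\ge1$, take $b=\max f$.

The Hausdorff distance between compact convex sets is the largest difference of their support functions on unit vectors. So for every $\rho$ the distance in question is at most
\[
U=\sup_{|a|\le1,\ |b|\le\lambda}\big|(\hat p_i-p_i)(f_a-b)_+\big| .
\]
Let $X_1,\dots,X_m$ be the samples and $\sigma_l$ independent signs. Symmetrization and the contraction principle give
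\[
\E U\le4\,\E\sup_{a,b}\Big|\frac1m\sum_l\sigma_l(f_a(X_l)-b)\Big|\le\frac{8\lambda}{\sqrt m}.
\]
Changing one sample changes $U$ by at most $2\lambda/m$. By McDiarmid's inequality, $U\le8\lambda/\sqrt m+\lambda\sqrt{2\Lambda/m}\le\xi$ with probability at least $1-e^{-\Lambda}$. \qed

\subsection{Proof of Lemma~\ref{lem:align}}

Write $e_j=r_j(p)$ for even $j$ and $e_j=r_j(q)$ for odd $j$. Let $l<j$ have different parities. We have $B(p,l\gamma)\subset B(p_i,j\gamma)$ and $B(p_i,l\gamma)\subset B(p,j\gamma)$. Together with typicality, this puts $e_l$ within $\xi$ of the convex set whose point of least norm is $e_j$. By Observation~\ref{obs:proj},
\begin{equation}\label{eq:pair}
|e_j|\le|e_l|+\xi,\qquad\ip{e_l}{e_j}\ge|e_j|^2-\xi|e_j|\ge\tfrac12\big(|e_j|^2-\xi^2\big).
\end{equation}
Let $M=\sum_aw_a|e_{2a}|=\omega_h-\xi$. Note that $w_0|e_0|\le2^{-J}\lambda\le\xi$ and $w_{a+1}=2w_a$. Comparing $e_{2a+1}$ with $e_{2a}$ and with $e_{2a+2}$ gives
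\[
\tfrac12(M-\xi)-\xi\le\sum_aw_a|e_{2a+1}|\le M+\xi .
\]
The first two claims follow.

For the third, expand $\ip{v_h(p)}{u_h(q)}=\sum_{a,b}w_aw_b\ip{e_{2a}}{e_{2b+1}}$ and apply \eqref{eq:pair} to each term. Keep the nonnegative part of the bound only when $b=a-1$. This gives
\[
\ip{v_h(p)}{u_h(q)}\ge\frac14\sum_{a\ge1}w_a^2|e_{2a}|^2-\frac{\xi^2}2
\ge\frac14\sum_{a\ge0}w_a^2|e_{2a}|^2-\frac{3\xi^2}4
\ge\frac{M^2}{4(J+1)}-\frac{3\xi^2}4 .
\]
Finally, $M^2\ge\omega_h^2/2-\xi^2$. \qed

\subsection{Proof of Lemma~\ref{lem:trial}}

All expectations here refer to the real trial, in which the proposal, the samples and the noise are independent. For an accepting user $i$, let
\[
b_t=\frac{u^*_{i,h_t}(y_t)}{c_{h_t}(y_t)},\qquad L^*_{i,t}=\prod_{t_0<t'\le t}(1+b_{t'}).
\]

\paragraph{Moments.} Condition on the samples and on $h_t$. By \eqref{eq:ratio}, \eqref{eq:valid} and Lemma~\ref{lem:align}, we have $\E b_t=0$, $\E b_t^2\le e\,\omega_{h_t}^2$ and $e^{-\eps_0}\le1+b_t\le e^{\eps_0}$. Taylor's formula gives
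\[
\E(1+b_t)^{\pm s}\le1+s^2e^{(s+2)\eps_0}\,\E b_t^2\le\exp\big(e^3\omega_{h_t}^2/\beta\big).
\]
The cost $\omega_{h_t}$ is determined before $y_t$ is drawn. So $\tau^+-1$ is a stopping time, and the sum of squared costs up to it is below $4\beta$. Therefore $\E(L^*_{i,\tau^+-1})^{\pm s}\le C$.

The processes $(L^*_{i,t})^{\pm s}$ and $(L^*_{i,t})^2$ are submartingales. The step at time $\tau^+$ changes $L^*_{i,t}$ by a factor of at most $e$. By Doob's inequality and $s\ge2$,
\begin{equation}\label{eq:mom}
\Pr\big[L^*_{i,t}\notin[1/z,z]\text{ for some }t\le\tau^+\big]\le Ce^{-\Lambda},\qquad\E(L^*_{i,\sigma})^2\le C
\end{equation}
for every stopping time $\sigma\le\tau^+$.

\paragraph{The good event.} Let $\zeta$ be the average noise in the acceptance stage. Let $E$ be the event that
\begin{itemize}
\item all $n_1+n_2$ users are typical at all proposed histories;
\item $|\zeta_t|<1/2$ for all $t$, and $|\zeta|\le1/z$;
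\item $L^*_{i,t}\in[1/z,z]$ for all accepting users $i$ and all $t\le\tau^+$.
\end{itemize}
Lemma~\ref{lem:typical}, Bernstein's inequality for sums of Laplace variables, and \eqref{eq:mom} give $\Pr[E^c]\le C(n_1+n_2)Ne^{-\Lambda}$.

On $E$, Lemma~\ref{lem:align} puts every $\tau_i$ in $[\tau^-,\tau^+]$, and the bound on $\zeta_t$ gives $\min_i\tau_i\le\tau\le\max_i\tau_i$. Hence $\tau=\tau^*$ and $L_i=L^*_{i,\tau^*}$. No clipping occurs, and the acceptance probability equals
\[
A^*=\frac1{2z}\Big(\frac1{n_2}\sum_iL^*_{i,\tau^*}+\zeta\Big).
\]

\paragraph{Comparison.} The variable $L^*_{i,\tau^*}$ is the likelihood ratio of the ideal segment with respect to the stopped proposal. The noise $\zeta$ is centered and independent of both. So an ideal trial appends a given nonempty segment $\mathbf y$ with probability exactly
\[
\E\big[A^*\,\one\{(y_{t_0+1},\dots,y_{\tau^*})=\mathbf y\}\big].
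\]
For the real trial, replace $A^*$ by the actual acceptance probability and $\tau^*$ by $\tau$. The two integrands agree on $E$. Summed over $\mathbf y$, the absolute differences are at most $\E[(1+|A^*|)\one_{E^c}]\le C\sqrt{\Pr[E^c]}$, by Cauchy--Schwarz and \eqref{eq:mom}. This also bounds the difference for the empty segment. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

Consider a step of the ideal process. Condition on its entire past, including the samples of the current user. The next message $y$ has density $c_h+u^*\le e$, where $u^*=u^*_{i,h}$. Put $v=v_h(p)$ and $Y=v(y)-\ip{v}{c_h}$. Lemma~\ref{lem:align} gives
\[
\E Y=\ip{v}{u^*}\ge44\eta\,\omega_h^2-\xi^2,\qquad\E Y^2\le4e|v|^2\le11\omega_h^2 .
\]
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
\[
\E\,\frac{\pi_h(p)}{\pi_{hy}(p)}=\E\,\frac1{1+\eta Y}\le\exp\big(-22\eta^2\omega_h^2+\eta\xi^2\big).
\]
The weight of $p$ starts at $1/|\cP|$ and never exceeds $1$. Hence
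\[
\E\exp\Big(22\eta^2\sum_{t\le N}\omega_{h_t}^2-\eta N\xi^2\Big)\le|\cP| .
\]
So with probability at least $1-e^{-\Lambda}$, we have $\sum_t\omega_{h_t}^2\le(\log|\cP|+\Lambda+N\xi^2)/(22\eta^2)$.

Every successful trial appends at least one message, and all but the last add at least $\beta/16$ to this sum. So on this event there are at most $S$ successful trials. Trials succeed independently with probability $1/(2z)$. By a Chernoff bound, $T$ trials contain fewer than $S$ successes with probability at most $e^{-\Lambda}$. \qed

\subsection{Proof of Lemma~\ref{lem:run}}

Let $\cG_t$ be generated by $h_t$ and by the following data for all trials up to the one that produces $y_t$: whether the trial succeeded, which user it picked, and the samples and noise of its cutting users. Let $i$ be the user who produces $y_t$, and let $X$ be its samples. By Bayes' rule, the law of $X$ given $\cG_t$ has density
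\[
g_t=L^*_{i,t-1}\big/\,\E_XL^*_{i,t-1}
\]
with respect to $p_i^{\otimes m}$. Below, $\|\cdot\|_2$ is the norm of $L_2(p_i^{\otimes m})$.

By \eqref{eq:valid}, $c_{h_t}+u^*_{i,h_t}=\Phi_{h_t}(q(X))$ for a distribution $q(X)$ within $(2J+1)\gamma$ of $\hat p_i$ or of $p_i$. Given $\cG_t$, the message $y_t$ therefore has density $\Phi_{h_t}(q_t)$ with $q_t=\E[q(X)\mid\cG_t]$. Moreover,
\[
\tv(q_t,p)\le(2J+2)\gamma+\max_{A\subset\cX}\E\big[|Z_A|\,\big|\,\cG_t\big],\qquad Z_A=\hat p_i(A)-p_i(A).
\]
Under $p_i^{\otimes m}$, the variable $Z_A$ is subgaussian with variance proxy $1/(4m)$, so $\E e^{mZ_A^2}\le\sqrt2$. Jensen's inequality and Cauchy--Schwarz give
\[
\exp\Big(\frac m2\,\E\big[|Z_A|\,\big|\,\cG_t\big]^2\Big)\le\E_X\big[g_te^{mZ_A^2/2}\big]\le2\|g_t\|_2 .
\]
Since $2J+2\le4+\log_2m$, we conclude that $q_t\in B(p,\gamma')$ whenever $\|g_t\|_2\le e^\Lambda$.

Condition on the start of a successful trial, on the user it picks, and on its cutting samples and noise. Changing measure to the proposal and using \eqref{eq:mom},
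\[
\E_{\rm ideal}\big[\|g_t\|_2\one\{t\le\tau^*\}\big]=\E_{\rm proposal}\big[\|L^*_{i,t-1}\|_2\one\{t\le\tau^*\}\big]\le C .
\]
There are at most $N$ successful trials and $N$ values of $t$. By Markov's inequality, all $q_t$ lie in $B(p,\gamma')$ except with probability $CN^2e^{-\Lambda}$.

Modify the process so that, from the first $t$ with $q_t\notin B(p,\gamma')$, it uses fresh samples from $p$. This changes the law of the transcript by at most that probability. Now average over everything except $h_t$. Since $\Phi_{h_t}$ is affine and $B(p,\gamma')$ is convex, the modified transcript has the law of a $\gamma'$-run. \qed

\section{Missing proofs for the lower bound}

\subsection{Proof of Lemma~\ref{lem:boundary}}

We use Witsenhausen's tensorization theorem~\cite{Wit}. It says that if the pairs $(O_j,X_j)$ are independent, and $\Var(\E[\psi(X_j)\mid O_j])\le\kappa\Var\psi(X_j)$ for all $j$ and $\psi$, then the same inequality holds for the vectors $(O_j)_j$ and $(X_j)_j$.

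Condition on the $m$ clusters and on the links in $V_v$. For $u\in V\setminus V_v$, let $f_u$ be the number of clusters containing $u$, and put $Z=\sum_{u\in V\setminus V_v}2^{f_u}\ge1$. Each cluster contains $u$ with probability at most $(1-\theta)^r$. So by \eqref{eq:size}, unconditionally,
\begin{equation}\label{eq:Z}
\E Z\le|V|\big(1+(1-\theta)^r\big)^m\le e|V| .
\end{equation}

Let $O_j$ be the set of vertices outside $V_v$ linked to $j$, and let $X_j\in\{\pm1\}^m$ be the $j$th column of the data. Under our conditioning the pairs $(O_j,X_j)$ are independent. Let $\nu_j$ be the law of $X_j$ when $O_j=\emptyset$, and let $\nu=\bigotimes_j\nu_j$. We claim that, conditionally,
\begin{equation}\label{eq:claim}
\E\,\big|\E[\phi(X)\mid O]-\nu\phi\big|\le5Z/\sqrt d .
\end{equation}
This is trivial if $Z>\sqrt d/2$, so assume otherwise and put $\zeta=2Z/d$.

The law $\nu_j$ is uniform on a subcube. Given $O_j$, the column is uniform on a smaller subcube, of relative codimension $k_j\le\sum_{u\in O_j}f_u$. Its density $g_j$ with respect to $\nu_j$ satisfies $\|g_j-1\|_{L_2(\nu_j)}^2=2^{k_j}-1$, and
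\[
\E(2^{k_j}-1)\le\prod_u\big(1+2^{f_u}/d\big)-1\le e^{Z/d}-1\le\zeta .
\]

\paragraph{The mean.} Let $\bar g_j=\E g_j$. Since $2^{k_j}-1$ is a nonnegative integer, $\|\bar g_j-1\|_{L_2(\nu_j)}\le\E\sqrt{2^{k_j}-1}\le\zeta$. As $d\zeta^2\le1$, the $\chi^2$-divergence of the law of $X$ from $\nu$ is at most $(1+\zeta^2)^d-1\le2d\zeta^2$. Therefore $|\E\phi(X)-\nu\phi|\le\sqrt{2d}\,\zeta\le3Z/\sqrt d$.

\paragraph{The fluctuation.} We have $\bar g_j\ge\Pr[O_j=\emptyset]\ge1-|V|/d\ge1/2$. So for every $\psi$ with $\E\psi(X_j)=0$,
\[
\Var\big(\E[\psi(X_j)\mid O_j]\big)\le\E\ip{g_j-1}{\psi}_{L_2(\nu_j)}^2\le\zeta\|\psi\|_{L_2(\nu_j)}^2\le2\zeta\Var\psi(X_j).
\]
By tensorization, $\E[\phi(X)\mid O]$ has standard deviation at most $\sqrt{2\zeta}=2\sqrt{Z/d}\le2Z/\sqrt d$. This proves \eqref{eq:claim}.

\medskip
Averaging $\E[\phi(X)\mid O]$ and $\nu\phi$ over the clusters gives $G_v$ and $F_v$. By Jensen's inequality, \eqref{eq:Z} and \eqref{eq:size},
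\[
\E_\ell|G_v-F_v|\le5e|V|/\sqrt d\le14d^{-1/4}\le14/D .
\]
The lemma follows because $|G_v-F_v|\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Let $F_v=\sum_AF_{v,A}$ be the Hoeffding decomposition over sets $A$ of vertices, and let $a_{v,A}=\|F_{v,A}\|_2$. Components with different $A$ are orthogonal, also for different $v$, and $\sum_Aa_{v,A}^2\le1$. Hence
\[
\Var\Big(\sum_{v\sim o}F_v\Big)\le\sum_{A\ne\emptyset}\Big(\sum_{v\sim o}a_{v,A}\Big)^2 .
\]
For an edge $vw$, say that a nonempty set $A$ \emph{leans from $v$ to $w$} if at least half of $A$ lies on $w$'s side of the edge. A set leans from a given vertex to at most two of its neighbors. Along each edge it leans in at least one direction.

The automorphisms fixing $v$ preserve the numbers $a_{v,A}$ and permute the $D$ neighbors of $v$ transitively. So
\[
\sum_{A\text{ leans from }v\text{ to }o}a_{v,A}^2\le\frac2D .
\]
For fixed $A$, separate the at most two neighbors to which $A$ leans from $o$. From each of the others it leans to $o$. By Cauchy--Schwarz,
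\[
\Big(\sum_{v\sim o}a_{v,A}\Big)^2\le4\sum_{v\sim o}a_{v,A}^2+2D\sum_{v\sim o}a_{v,A}^2\,\one\{A\text{ leans from }v\text{ to }o\}.
\]
Summing over $A$ gives at most $4D+4D$. Dividing by $D^2$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ldp}}

Condition on the public coins. Group the factors in the probability, or density, of a transcript $y$ by speaker. Up to a factor that does not depend on the data, it equals $\prod_if_{i,y}(x_i)$, where $x_i$ is the data of user $i$. Privacy gives $f_{i,y}(x)\le e^\eps f_{i,y}(x')$ for almost every $y$. Therefore
\[
\frac{d\Pi_\ell}{d\Pi_0}(y)=\prod_i\rho_{i,y}(\ell),\qquad\rho_{i,y}(\ell)=\frac{Q_\ell f_{i,y}}{\bar Qf_{i,y}}\ge e^{-\eps}.
\]
For fixed $i$ and $y$ we have $\E_\ell\rho_{i,y}=1$. The function $f_{i,y}/\bar Qf_{i,y}-1$ is bounded by $e^\eps-1$, so \eqref{eq:var} gives $\Var_\ell\rho_{i,y}\le72(e^\eps-1)^2/D$.

Now use $-\log\rho\le1-\rho+(\rho-1)^2/\rho$, and the fact that $\Pi_0$ does not depend on $\ell$:
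\[
\E_\ell\,\mathrm{KL}(\Pi_0\,\|\,\Pi_\ell)=\sum_i\E_{y\sim\Pi_0}\E_\ell\big[-\log\rho_{i,y}(\ell)\big]\le\frac{72\,ne^\eps(e^\eps-1)^2}{D}\le72\cdot10^{-8}.
\]
Pinsker's and Jensen's inequalities give $\E_\ell\,\tv(\Pi_\ell,\Pi_0)\le6\cdot10^{-4}$. \qed

\end{document}
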